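\documentclass{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vn}{\mathbf{n}}
\newcommand{\vg}{\mathbf{g}}
\newcommand{\cR}{\mathcal{R}}

\begin{document}

\title{Provable Formation of Contiguous Grid Patterns by Reactive Robots with a Near-Minimal Sensing Range}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study anonymous, memoryless, non-communicating robots on the square grid that share a compass and move one at a time in random order. Coppola et al.\ gave four conditions under which such a swarm reaches a desired pattern, assuming that this is the only pattern in which every robot is static. We show that, for contiguous patterns, all four can be exchanged for a margin in sensing range. Fix an odd $\ell\ge5$ and require the swarm to start and remain connected by links of length at most $\ell$. Let $u$ be the least radius at which the views of the robots next to an empty cell single out the pattern among such swarms of the same size. No controller with range below $u$ forms the pattern, and a simple one with range $\max\{u+\ell+11,\,2\ell+28\}$ forms it almost surely from every start. For fixed $\ell$, this gives the optimal range of every contiguous pattern up to an additive constant. We also analyze the original controller without modification. If the robots of a contiguous pattern have distinct views at radius $s$, that controller succeeds at every odd range $R\ge8s+7$, from every start with a connected sensing graph. The results do not cover the eight-neighbor sensor itself, and give no polynomial bound on the time to converge.
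\end{abstract}

\section{Introduction}
\label{sec:intro}
A robot without memory or communication can base its actions only on what it currently sees. If a swarm of such robots is to hold a pattern, each robot must stand still whenever its view occurs somewhere in that pattern. The pattern must therefore be the only arrangement that can be put together from these views. This is necessary, but not obviously sufficient: the few robots that notice an error might shuffle forever while the others, content with what they see, never move.

\citet{c18} addressed this difficulty. Their Theorem~1 assumes that the desired pattern is the only one in which all robots are static, and concludes that it can be reached from any connected start under four further conditions:
\begin{enumerate}
\item each desired local state is achievable from each local state;
\item the swarm can always reach the pattern or a configuration with an active robot whose neighbors stay connected without it;
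\item such a robot can visit all open positions around its neighbors;
\item static robots, unless surrounded, become active when a new neighbor arrives.
\end{enumerate}
They note that these conditions are restrictive and ask how far they can be relaxed.

The contribution of this article is to remove all four, at the price of a somewhat longer sensing range. We consider contiguous patterns, square sensors, a common compass, and random sequential activation. For any odd link length $\ell\ge5$, Theorem~\ref{thm:main} shows that the least range $f_\ell(P)$ with which \emph{any} controller forms $P$ satisfies
\[
u_\ell(P)\;\le\; f_\ell(P)\;\le\;\max\{u_\ell(P)+\ell+11,\;2\ell+28\}.
\]
Here $u_\ell(P)$ is a static quantity, the radius at which local views determine $P$. The pattern may have holes, thin parts and narrow gaps. The swarm must start connected by links of length at most $\ell$, which is shorter than the sensing range. Theorem~\ref{thm:original} needs no such distinction. It concerns the controller of \citet{c18} as it stands, at odd ranges $R\ge8s+7$, and replaces both their four conditions and their uniqueness assumption by one test: the views of radius $s$ in $P$ are distinct.

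Sect.~\ref{sec:related} reviews earlier work and Sect.~\ref{sec:problem} sets out the model. Sect.~\ref{sec:method} describes the behavior and proves the main theorem. Sect.~\ref{sec:original} treats the unmodified behavior. The scope of the results is examined in Sect.~\ref{sec:discussion}, and Sect.~\ref{sec:conclusion} concludes.

\section{Related work and research context}
\label{sec:related}
Oblivious robots that see the whole swarm can form arbitrary patterns on the grid from asymmetric starts \citep{bose18}. Less is known under limited visibility. In the continuous plane, \citet{yy13} form a shrunken copy of the pattern using robots with memory. \citet{hhk24} form large connected patterns without memory, subject to a symmetry condition, but their synchronous robots must all see each other at the start. They store information in the positions of a small cluster of robots. We use a rudimentary form of that idea, in which one displaced robot serves as a signal.

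The closest work is \citet{c18} and its journal version \citep{c19}. The model, the desired local states, the rule for safe actions and the random choice among these actions are all taken from there. A later framework \citep{c21} offers local checks for other tasks, which are not guaranteed to detect every livelock. These papers give sufficient conditions or diagnostics. We know of no earlier result that bounds the optimal sensing range of each pattern from both sides. Our proofs do not rely on their theorems.

Passing through a straight line is a standard way to connect two configurations by local moves \citep{dp06,bdhm09,cdrr16}. In those works, the construction is free to choose which module moves next. Here, a robot whose view is desired refuses to move, and most of our effort goes into waking it. Local rules that repair errors and leave valid configurations fixed are also studied for cellular automata \citep{fmt21}, where there is no number of robots or connectivity to preserve. Finally, whether local views determine a structure is the subject of shotgun assembly \citep{mr15,dl22}. The argument by unique overlaps in Sect.~\ref{sec:original} comes from that literature.

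\section{Problem Definition}
\label{sec:problem}
There are $N\ge2$ robots, or \emph{agents}, on distinct cells of $\mathbb Z^2$. We identify an agent with its cell and measure distance in the maximum norm. Two cells \textbf{touch} if they are at distance $1$, and are \textbf{linked} if they are at distance at most $\ell$. A set is \textbf{contiguous} if it is connected under touching. A \textbf{configuration} is a set of $N$ cells that is connected under links. The \textbf{local state} of $x\in C$ at radius $r$, or its $r$-state, is
\[
V_r(C,x)=\{y-x: y\in C,\ \|y-x\|\le r\}.
\]
The agents are subject to these constraints:
\begin{itemize}
\item[C1:] They are identical and anonymous, and have no memory, communication or global position.
\item[C2:] A \textbf{controller of range $R$} maps an agent's $R$-state to a random choice between staying and moving to a vacant touching cell.
\end{itemize}
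We make the following assumptions:
\begin{itemize}
\item[A1:] The agents share a compass, as is implicit in the definition of $V_r$.
\item[A2:] At each time step, one agent chosen uniformly at random applies the controller.
\item[A3:] The desired pattern $P$ is a contiguous set of $N$ cells.
\end{itemize}

\begin{definition}
A controller \textbf{forms} $P$ if, from every initial configuration, the swarm always remains connected under links and, with probability one, comes to rest at a translate of $P$.
\end{definition}

We write $C\cong P$ if $C$ is a translate of $P$. Let $\ve=(1,0)$, $\vn=(0,1)$ and $\vg=(1,1)$. The \textbf{level} of a cell is $h(x)=x_1+x_2$ and its \textbf{offset} is $d(x)=x_1-x_2$, so that
\begin{equation}
\label{eq:norm}
\|x\|=\tfrac12\bigl(|h(x)|+|d(x)|\bigr).
\end{equation}
Cells are compared coordinatewise, and $[q,p]$ is the rectangle $\{y:q\le y\le p\}$.

\section{Method Description}
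\label{sec:method}
The proof has two parts. We first show that every pattern can be built from a taut diagonal chain. We then hold one agent fixed, let the others descend as far as they can, and show that the swarm ends up hanging as this chain. Throughout this section, $\ell\ge5$ is odd.

\subsection{Desired Local States and Uniqueness}

\begin{definition}
An agent $x\in C$ is \textbf{$r$-desired} if $V_r(C,x)=V_r(P,p)$ for some $p\in P$. It is \textbf{exposed} if it touches a vacant cell. The pattern $P$ is \textbf{$r$-determined} if every configuration $C\not\cong P$ has an exposed agent that is not $r$-desired. The least such $r\ge1$ is $u_\ell(P)$.
\end{definition}

An $r$-determined pattern is also $(r+1)$-determined. Every pattern is $N$-determined, since an $N$-desired agent sees a whole copy of $P$. The next observation holds for every $\ell\ge1$.

\begin{proposition}
\label{prop:necessary}
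If a controller of range $R$ forms $P$, then $P$ is $R$-determined.
\end{proposition}
\begin{proof}
The swarm can rest at $P$ only if $R$-desired agents stay with probability one. Agents that are not exposed cannot move. A configuration whose exposed agents are all $R$-desired thus never changes, so it must be a translate of $P$.
\end{proof}

\subsection{Safe Actions and Agent Behavior}
Fix a \textbf{horizon} $\lambda$ with $\ell\le\lambda\le R$.

\begin{definition}
A move from $x$ to a vacant touching cell $x'$ is \textbf{safe} if every other agent linked to $x$ is joined to $x'$, after the move, by a path of links that stays within distance $\lambda$ of $x$.
\end{definition}

Safety depends only on the cells within $\lambda$ of $x$. A move that breaks no link is safe.

\begin{definition}
An agent is \textbf{awake} if it is not $R$-desired. Under the behavior $B(\ell,\lambda,R)$, an awake agent makes a uniformly random safe move if it has one. All other agents stay. A configuration is \textbf{reachable} from another if a sequence of safe moves by awake agents leads to it.
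\end{definition}

The baseline behavior of \citet{c18}, for a square sensor of range $R$, is $B(R,R,R)$.

\begin{proposition}
\label{prop:markov}
If a translate of $P$ is reachable from every configuration, then $B(\ell,\lambda,R)$ forms $P$ in finite expected time.
\end{proposition}
\begin{proof}
A safe move preserves connectivity, since any path through the old cell can be rerouted. Up to translation, the swarm is therefore a finite Markov chain. In this chain $P$ is absorbing and is accessible from every state.
\end{proof}

A \textbf{component} is a maximal contiguous subset of a configuration. A \textbf{fragment} is a component with at most four agents. An agent is \textbf{lone} if it touches no other agent. Since $P$ is contiguous, lone agents are always awake.

\begin{lemma}
\label{lem:awake}
Let $C\not\cong P$.
\begin{enumerate}
\item[(a)] If $y$ is not $r$-desired, then every agent within $R-r$ of $y$ is awake.
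\item[(b)] If $b$ belongs to a fragment, then every agent within $R-4$ of $b$ is awake.
\end{enumerate}
\end{lemma}
\begin{proof}
In (a), such an agent sees the whole $r$-state of $y$. If it were $R$-desired, then $y$ would be $r$-desired. In (b), it sees the fragment and all cells touching it. If it were $R$-desired, a translate of the fragment would be a component of $P$, hence $P$ itself. As $|C|=|P|$, this would give $C\cong P$.
\end{proof}

\subsection{Building the Pattern from a Chain}
A \textbf{chain} is a configuration of the form $\{t-i\ell\vg:0\le i<N\}$. An agent that walks past a partly built pattern may gain a link which it can never safely drop. We avoid this by building an enlarged copy of $P$ and contracting it without breaking any link. The contraction uses the parity of $\ell$.

\begin{lemma}
\label{lem:shift}
Let $A\subseteq C$ consist of lone agents that are congruent modulo $2$ in both coordinates, and let $v\in\{\pm\ve,\pm\vn\}$. Suppose that $\|a+v-b\|\le\|a-b\|$ for all $a\in A$ and $b\in C\setminus A$. Then $A$ can be translated by $v$ through moves of lone agents that break no link.
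\end{lemma}
\begin{proof}
Move the agents of $A$ in decreasing order of $\langle a,v\rangle$. Two of them start and finish at the same even distance $\delta$. In between, their distance is $\delta$ or $\delta+1$. Each is therefore still lone on its turn, so its target is vacant. Since $\ell$ is odd, $\delta\le\ell$ implies $\delta+1\le\ell$, and no link within $A$ is broken. Links to $C\setminus A$ survive by hypothesis.
\end{proof}

\begin{lemma}
\label{lem:build}
For every horizon $\lambda\ge\ell$, a translate of $P$ is reachable from every chain.
\end{lemma}
\begin{proof}
Only lone agents will move, so every mover is awake. Put $m=\ell-1$, which is even and at least $4$.

\emph{Step 1: shortening the chain.} Number the agents $0,\dots,N-1$, starting at $t$. For $i=1,\dots,N-1$ in turn, move agents $N-1,N-2,\dots,i$ by $\vg$, in that order. Consecutive agents are always at distance $m$ or $\ell$, and no other pair is linked, so no link is broken. Up to translation we obtain $mQ_0$, where $Q_0=\{0,-\vg,\dots,-(N-1)\vg\}$.

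\emph{Step 2: building $mP$.} Translate $P$ so that one of its cells of least level is $p_0=0$. List its cells as $p_0,\dots,p_{N-1}$, each after the first touching an earlier one. Let
\[
Q_i=\{p_0,\dots,p_i\}\cup\{-j\vg:1\le j\le N-1-i\}.
\]
To pass from $mQ_{i-1}$ to $mQ_i$, we move one agent from $mq$ to $mp_i$, where $q=-(N-i)\vg$. The set $Q'=Q_{i-1}\setminus\{q\}$ is contiguous. Its only cell touching $q$ is $z=q+\vg$, and some $z'\in Q'$ touches $p_i$.

The \emph{ring} of a cell $y$ consists of the cells at distance exactly $m/2$ from $my$. Rings are contiguous, and the rings of touching cells $y,y'$ share the cell $m(y+y')/2$. The agent goes straight to $m(q+z)/2$. It then travels along rings of cells of $Q'$ to $m(z'+p_i)/2$, with each step inside one ring. Finally it goes straight to $mp_i$. It stays at distance at least $m/2\ge2$ from $mQ'$, so it is always lone.

As $m/2+\ell<2m$, an agent within $m/2$ of $my$ can be linked to $my'$ only if $\|y-y'\|\le1$. On the first leg, the mover is thus linked only to $mz$, which it approaches. During a step on the ring of $y$, every agent linked to the mover is equal or linked to $my$, and $my$ is linked to both ends of the step. On the last leg, every agent linked to the mover lies within $m$ of $mp_i$, and so stays linked by convexity of the norm. All these moves are safe with horizon $\ell$.

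We have reached $mP$. By translation invariance, we may now assume that $h(x)\ge2$ and $d(x)\ge0$ for all $x\in P$. We call the agent that is now at $mx$ ``agent $x$''.

\emph{Step 3: contracting the offsets.} Let $\sigma(x)=m\,d(x)/2-\lceil d(x)/2\rceil$, which is nonnegative and increases with $d(x)$. In stage $k=1,2,\dots$, the agents with $\sigma(x)\ge k$ are translated twice, by $-\ve$ if $k$ is odd and by $\vn$ if $k$ is even. After stage $k$, all coordinates are even, and agent $x$ has
\[
\text{level } mh(x)\text{ or }mh(x)-2,\qquad
\text{offset }\max\bigl\{m\,d(x)-2k,\ 2\lceil d(x)/2\rceil\bigr\}.
\]
These cells are distinct. Indeed, different values of $h(x)$ give different levels. If $h(x)=h(y)$ and $d(x)>d(y)$, then $d(x)\ge d(y)+2$, so agent $x$ has the larger offset.

We check the hypotheses of Lemma~\ref{lem:shift}. The movers are congruent modulo $2$, and are lone before the first translation. Before the second, the only cells with even coordinates that touch a mover are its old and new cells, and neither holds a resting agent. So the movers are again lone. If $x$ moves and $y$ rests, then $d(x)>d(y)$, and the offset of agent $x$ at the end of the stage is still at least that of agent $y$. Each translation thus reduces the gap between their offsets by one and changes the gap between their levels by one. By \eqref{eq:norm}, their distance does not increase.

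Let $F(x)$ be the cell of agent $x$ after the last stage.

\emph{Step 4: contracting the levels.} Let $\tau(x)=h(F(x))-h(x)-2$, which equals $(m-1)h(x)-2$ or $(m-1)h(x)-4$. It is positive and has the parity of $d(x)$, so
\[
d(F(x))=d(x)+(\tau(x)\bmod 2).
\]
Also, $h(x)<h(y)$ implies $\tau(x)<\tau(y)$, because $m-1\ge3$.

All agents start \emph{airborne}. In stage $k=1,2,\dots$, the airborne agents are translated by $-\ve$ if $k$ is odd and by $-\vn$ if $k$ is even. Then those with $\tau(x)=k$ \emph{land}, one at a time, by moving by $-\vg$, and do not move again. After $\tau(x)$ translations, agent $x$ has level $h(x)+2$ and offset $d(x)$. It is therefore at $x+\vg$ and lands on $x$.

Airborne agents are distinct and congruent modulo $2$, so they do not touch each other. Suppose that $x$ is airborne and $y$ has landed. Then $\tau(y)\le\tau(x)$, so $h(y)\le h(x)$. The level of agent $x$ is at least $h(x)+2$, with equality only at $x+\vg$. It could thus touch $y$ only if $x+\vg=y+\vg$, which is false. Hence airborne agents are lone.

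Neither a translation nor a landing takes agent $x$ below the level of $y$, so by \eqref{eq:norm} neither increases its distance to $y$. In particular, Lemma~\ref{lem:shift} applies to the translations. A landing increases the even distance to another airborne agent by at most one, which breaks no link because $\ell$ is odd. When all agents have landed, the configuration is $P$.
\end{proof}

\subsection{Hanging the Swarm from One Agent}
\label{sec:trap}
Suppose that no translate of $P$ is reachable from some configuration $C_0$. Let $\cR$ be the set of configurations reachable from $C_0$. By Lemma~\ref{lem:build}, it contains no chain.

The three \textbf{descending} moves of an agent $x$ are by $-\ve$, by $-\vn$, and a \textbf{slide}. The slide is by $(-1,1)$ if $h(x)$ is even and by $(1,-1)$ if $h(x)$ is odd. Each of them decreases
\[
\Phi(C)=\Bigl(\sum_{x\in C}h(x),\ \sum_{x\in C}(-1)^{h(x)}x_1\Bigr)
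\]
in the lexicographic order. Fix a cell $t\in C_0$ of greatest level. Finitely many members of $\cR$ contain $t$ and no cell of greater level. Choose one, $C$, that minimizes $\Phi$, and call it a \textbf{trap}. The agents know nothing of $t$, $\Phi$ or the parity of levels; these belong only to the analysis.

\begin{definition}
An agent of the trap is \textbf{stuck} if it is $t$ or has no safe descending move. The \textbf{core} is $K=\{x\in C: x-\ve\in C\text{ and }x-\vn\in C\}$.
\end{definition}

By minimality, no descending move by an agent other than $t$ turns $C$ into a member of $\cR$. In particular, \emph{every awake agent is stuck}.

\begin{lemma}
\label{lem:core}
In a trap, for every horizon $\lambda\ge\ell$:
\begin{enumerate}
\item[(a)] If $x$ is stuck and $x+j\ve\in C$ for some $1\le j<\ell$, then $x-\ve\in C$. The same holds for $\vn$.
\item[(b)] If $x$ is stuck and $x+\ve\in C$ or $x+\vn\in C$, then $x\in K$.
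\item[(c)] If $p\in K$, $q\le p$, and all agents in $[q,p]$ are stuck, then $[q,p]\subseteq K$.
\item[(d)] Some agent is not stuck.
\end{enumerate}
\end{lemma}
\begin{proof}
In (a) and (b) we have $x\ne t$, since another agent has a greater level.

(a) Suppose that $x-\ve$ is vacant. Moving there breaks only links to agents $w$ with $w_1=x_1+\ell$. Each such $w$ is linked to $x+j\ve$, which is linked to $x-\ve$. The move is safe, a contradiction.

(b) By symmetry, let $x+\ve\in C$. Then $x-\ve\in C$ by (a). Suppose that $x-\vn$ is vacant. Moving there breaks only links to agents $w$ with $w_2=x_2+\ell$. Each of these is linked to $x+\ve$ or $x-\ve$, and both touch $x-\vn$. Again the move is safe, a contradiction.

(c) Apply (b) repeatedly, starting from the two agents $p-\ve$ and $p-\vn$.

(d) Suppose that all agents are stuck. Then $K$ is empty, since by (b) it can have no member of least level. By (b) again, no two agents differ by $\ve$ or $\vn$. For every $x\neq t$, the cell $x-\ve$ is thus vacant and the move there is unsafe. So $x$ is linked to an agent with first coordinate $x_1+\ell$. Following such links can end only at $t$.

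Let $\delta(x)$ be the least number of links on a path from $x$ to $t$. We have just shown that $t_1-x_1\ge\ell\delta(x)$, and the opposite inequality is immediate. The same argument applies to the second coordinate. Therefore $x=t-\ell\delta(x)\vg$ for all $x$. The values of $\delta$ are consecutive integers, so $C$ is a chain. But $\cR$ contains no chain.
\end{proof}

To prove convergence, it is now enough to show that all agents of a trap would be stuck.

\subsection{Proof of Convergence}
In this subsection $C$ is a trap, and
\[
\lambda=\ell+5,\qquad \kappa=\ell+7,\qquad \rho=\ell+11,\qquad R\ge2\rho+6 .
\]
We first describe the regions in which all agents are stuck.

\begin{lemma}
\label{lem:five}
Suppose that the agent $z$ is not in a fragment and that all agents within $5$ of $z$ are stuck. Then a path of touching agents, all within $5$ of $z$, joins $z$ to $K$.
\end{lemma}
\begin{proof}
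Take a contiguous set of five agents containing $z$. If it contains an agent $x$ with $x-\vn\in C$, then $x-\vn\in K$ by Lemma~\ref{lem:core}(b), and we are done.

Otherwise it contains four agents $x^1,\dots,x^4$, different from $t$, whose moves by $-\vn$ lead to vacant cells and are unsafe. For each $i$, let $w^i$ be an agent linked to $x^i$ for which the safety test fails. Then $w^i_2=x^i_2+\ell$. The $x^i$ are within $4$ of each other. So the second coordinates of the $w^i$ differ by at most $4$, and their first coordinates lie in an interval of length $2\ell+4\le3\ell$. Hence $\|w^i-w^j\|\le\ell$ for some $i\ne j$.

Now $w^i,\ w^j,\ x^j,\ x^i-\vn$ is a path of links within $\ell+4$ of $x^i$. It avoids $x^i$, because $w^j_2\ge x^i_2+\ell-4>x^i_2$. This contradicts the choice of $w^i$.
\end{proof}

\begin{definition}
An agent $b$ is a \textbf{switch} if the move from $b$ to $b+\vg$ is safe, leaves the agent lone, and can be safely reversed. The configuration after this move is denoted $C^b$.
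\end{definition}

\begin{lemma}
\label{lem:switch}
Let $x$ be exposed, and suppose that all agents within $\rho$ of $x$ are stuck. Then there is a member of a fragment within $\ell+5$ of $x$, or a switch within $4$ of $x$.
\end{lemma}
\begin{proof}
Assume that no member of a fragment is within $\ell+5$ of $x$. Let $z,w$ be agents within $\ell+5$ of $x$. Lemma~\ref{lem:five} joins them to some $p,q\in K$. By Lemma~\ref{lem:core}(c), both $p$ and $q$ are joined to their coordinatewise minimum through full rectangles. So a path of touching agents joins $z$ to $w$ within distance $5$ of the rectangle that $z$ and $w$ span.

Let $B=x+[-4,4]^2$. We claim that every move of an agent $z\in B$ to a vacant touching cell $z'$ is safe and can be safely reversed. Let $c\in\{z,z'\}$, and let $w\in C\setminus\{z\}$ be linked to $c$. Then $w$ is within $\ell+5$ of $x$, and the path above, from $w$ to $z$, stays within $\lambda$ of $c$. For $c=z'$, this shows that the reverse move is safe. For $c=z$, stop the path just before it first reaches $z$. Its last agent is within $2$ of $z'$, so the forward move is safe.

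If $t\in B$, then $t$ is a switch, since all other cells within $1$ of $t+\vg$ have a greater level than $t$.

Suppose that $t\notin B$. By the claim, all three descending moves of every agent in $B$ lead to occupied cells. In particular, if $z\in C\cap B$, $q\in B$ and $q\le z$, then $q\in C$. As $x$ is exposed, $x+\vg$ is vacant, and hence so is every cell $q\in B$ with $q\ge x+\vg$.

We now find an agent $b$ within $2$ of $x$ such that $b+\ve$ and $b+\vn$ are vacant. If $x$ does not qualify, suppose first that $x+\ve\in C$. One of $x+2\ve$ and $x+3\ve$ has even level, and its slide leads to one of the vacant cells $x+(1,1)$ and $x+(2,1)$. So these two are not both occupied, and $x+3\ve$ is vacant. Take for $b$ the last occupied cell among $x+\ve$ and $x+2\ve$. If instead $x+\vn\in C$, argue in the same way with $x+2\vn$, $x+3\vn$ and the slide at odd levels.

Every cell of $b+[0,2]^2$ other than $b$ lies in $B$ and is at least $b+\ve$ or at least $b+\vn$. All these cells are therefore vacant, and $b$ is a switch.
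\end{proof}

A switch that can be turned on wakes the agents around it. These can turn on a further switch, after which the first can be turned off. The next definition and lemma make this precise.

\begin{definition}
An agent $b$ is a \textbf{beacon} if it belongs to a fragment, or if it is a switch such that $C^b\in\cR$ and all agents within $\kappa$ of $b$ are stuck.
\end{definition}

\begin{lemma}
\label{lem:beacon}
Let $b$ be a beacon and let $z$ be an agent within $R-5$ of $b$. If $b$ is not in a fragment, suppose also that $\|z-b\|>\kappa$. Then every safe move of $z$ turns $C$ into a member of $\cR$. Consequently, all agents within $R-5$ of a beacon are stuck.
\end{lemma}
\begin{proof}
If $b$ is in a fragment, then $z$ is awake by Lemma~\ref{lem:awake}(b).

Otherwise, consider a safe move from $z$ to $z'$, and start from $C^b\in\cR$. There $z$ is awake, because it is within $R-4$ of the lone agent $b+\vg$. We have $\|z-b\|\ge\lambda+3$. So $b$ and $b+\vg$ are more than $\lambda$ from $z$, and the move is still safe. Likewise, $z$ and $z'$ are more than $\lambda$ from $b+\vg$. After the move, the agent at $b+\vg$ is therefore still lone and can safely return to $b$. The net effect on $C$ is the move of $z$.

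The last statement follows from the minimality of $C$ and, for agents within $\kappa$ of a switch, from the definition of a beacon.
\end{proof}

\begin{theorem}
\label{thm:main}
Let $\ell\ge5$ be odd, and let $P$ be a contiguous pattern that is $r$-determined. If
\[
R\ge\max\{r+\ell+11,\ 2\ell+28\},
\]
then $B(\ell,\ell+5,R)$ forms $P$ in finite expected time. Hence the least range $f_\ell(P)$ of any controller that forms $P$ satisfies
\[
u_\ell(P)\le f_\ell(P)\le\max\{u_\ell(P)+\ell+11,\ 2\ell+28\}.
\]
\end{theorem}
\begin{proof}
The lower bound is Proposition~\ref{prop:necessary}. For the rest, by Proposition~\ref{prop:markov}, it suffices to show that there is no trap. Suppose that $C$ is one. Note that $R-r\ge\rho$ and $R-5\ge2\rho+1$.

\emph{1. There is a beacon.} Since $C\not\cong P$, some exposed agent $y$ is not $r$-desired. All agents within $\rho$ of $y$ are awake by Lemma~\ref{lem:awake}(a), and hence stuck. Lemma~\ref{lem:switch} gives a fragment, or a switch $b$ within $4$ of $y$. In the second case $b$ is awake, so $C^b\in\cR$. As $\kappa+4=\rho$, it is a beacon.

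\emph{2. An exposed agent $x$ within $\rho+1$ of a beacon $b$ is within $\rho$ of some beacon.} By Lemma~\ref{lem:beacon}, all agents within $\rho$ of $x$ are stuck, so Lemma~\ref{lem:switch} applies. If it gives a member of a fragment, we are done. Otherwise there is a switch $b'$ within $4$ of $x$. If $\|b'-b\|\le\kappa$, then $x$ is within $\rho$ of $b$. If not, then $C^{b'}\in\cR$ by Lemma~\ref{lem:beacon}, and $b'$ is a beacon.

\emph{3. No crest is within $\rho$ of a beacon.} Here a \emph{crest} is an agent $p\in K$ with $p+\vg\notin K$. A crest is exposed, since one of $p+\vg$, $p+\ve$ and $p+\vn$ is vacant.

Among the crests within $\rho$ of a beacon, suppose that $p$ has the least offset. The agents within $2$ of $p$ are stuck. By Lemma~\ref{lem:core}(c), we have $p-\ve\in K$ and $p+\vn+\vg\notin K$. If $p+\vn\in K$, then $p+\vn$ is a crest. If not, then $p-\ve$ is a crest. In both cases the new crest has a smaller offset and, by part~2, is within $\rho$ of a beacon. This is a contradiction.

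\emph{4. No member of $K$ is within $\ell+5$ of a beacon $b$.} Suppose that $p$ is one. Every beacon touches a vacant cell; let $v$ be such a cell for $b$. All agents within $\ell+6$ of $b$ are stuck. The coordinatewise maximum $p'$ of $p$ and $v$ is not in $K$, since otherwise Lemma~\ref{lem:core}(c) would give $v\in C$. On a path from $p$ to $p'$ with steps $\ve$ and $\vn$, there is thus some $q\in K$ whose successor is not in $K$. By Lemma~\ref{lem:core}(c), $q+\vg\notin K$. So $q$ is a crest within $\ell+5$ of $b$, contrary to part~3.

\emph{5. All agents are stuck.} Let $z$ be linked to a beacon. If $z$ were not in a fragment, Lemmas~\ref{lem:beacon} and~\ref{lem:five} would give a member of $K$ within $\ell+5$ of that beacon, contrary to part~4. So $z$ is in a fragment and is itself a beacon. Since $C$ is connected under links and has a beacon, all its agents are beacons, and hence stuck. This contradicts Lemma~\ref{lem:core}(d).
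\end{proof}

\section{Convergence of the unmodified behavior}
\label{sec:original}
We now take $\ell=\lambda=R$. A configuration is then any set of $N$ agents with a connected sensing graph, and the behavior is that of \citet{c18}. The hypothesis below is checked by comparing $N$ local states, with no search over configurations. Every pattern satisfies it for some $s\le N$.

\begin{theorem}
\label{thm:original}
Let $P$ be contiguous, let $s\ge1$, and suppose that the states $V_s(P,p)$, $p\in P$, are pairwise distinct. Then, for every odd $R\ge8s+7$, the behavior $B(R,R,R)$ forms $P$ in finite expected time.
\end{theorem}
\begin{proof}
Suppose that $C$ is a trap, and put $r=4s+3$. By Lemma~\ref{lem:core}(d), some agent is not awake, and so is $r$-desired. Let $X$ be its component.

Not all agents of $X$ are $r$-desired. Otherwise, translate $P$ so that $V_r(C,x)=V_r(P,x)$ for one $x\in X\cap P$. Any $y\in P$ touching $x$ then lies in $X$ and has $s$-state $V_s(P,y)$. Its $r$-state is desired, so by distinctness it equals $V_r(P,y)$. Continuing through the contiguous set $P$ gives $P\subseteq C$, and hence $C=P$, which is impossible.

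Thus some $r$-desired $x\in X$ touches an agent that is not $r$-desired. Since $R-r\ge r+1$, Lemma~\ref{lem:awake}(a) shows that all agents within $r$ of $x$ are stuck. As $x$ is $r$-desired, the agents within $r-s=3s+3$ of $x$ have distinct $s$-states. We contradict this in each of two cases.

\emph{Case 1: some $p\in K$ is within $2s+2$ of $x$.} The rectangle $[p-(2s+1,2s),\,p]$ lies within $r$ of $x$, so it is full by Lemma~\ref{lem:core}(c). The agents $p-(s,s)$ and $p-(s+1,s)$ have the same $s$-state, and both are within $3s+3$ of $x$.

\emph{Case 2: there is no such $p$.} Then no two agents within $2s+1$ of $x$ share a row or a column. Indeed, if $z$ and $z+j\ve$ were two such agents with $j>0$, then Lemma~\ref{lem:core}(a) and (b) would give $z-\ve\in K$. Columns are treated in the same way.

The component $X$ is not contained within $2s+1$ of $x$. If it were, a translate of it would be a component of $P$, giving $C\cong P$. So there is a path $x=z_0,\dots,z_{2s+1}$ of distinct touching agents. No two share a row or column, so each step changes both coordinates and neither coordinate ever turns back. The path is thus a straight diagonal, and the square it spans contains no other agent. Hence $z_s$ and $z_{s+1}$ have the same $s$-state.

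So no trap exists, and Proposition~\ref{prop:markov} completes the proof.
\end{proof}

For a natural family of random patterns, the resulting range has the best possible order. Let $P_k$ be obtained from the square $[0,2k]^2$ by deleting each cell with two odd coordinates independently with probability $1/2$. This pattern is contiguous and has $N=\Theta(k^2)$ agents.

\begin{corollary}
With probability tending to one as $k\to\infty$, the behavior $B(R,R,R)$ forms $P_k$ for some $R=O(\sqrt{\log N})$, while every controller that forms $P_k$, for any link length, has range $\Omega(\sqrt{\log N})$.
\end{corollary}
\begin{proof}
Let $s=2\lceil\sqrt{5\log_2k}\,\rceil$, with $k$ large enough that $s\le k$. Fix distinct cells $x$ and $x+v$ of the square. At least $(s/2)^2$ random cells $z$ lie within $s$ of $x$. Reveal all random cells in decreasing order of $\langle z,v\rangle$. When $z$ is revealed, the content of $z+v$ is already known, so the two agree with probability $1/2$. The windows of radius $s$ around $x$ and $x+v$ thus agree with probability at most $k^{-5}$. A union bound over at most $(2k+1)^4$ pairs shows that Theorem~\ref{thm:original} applies with probability tending to one.

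For the lower bound, let $r$ be the largest integer with $(2r+1)^2\le\log_2k$. By Proposition~\ref{prop:necessary}, a pattern that can be formed with range at most $r$ is fixed, up to translation, by its size and its set of $r$-states. There are at most $(2k+1)^2$ possible sizes and at most $2^k$ such sets. However, $P_k$ is uniform over $2^{k^2}$ patterns, no two of which are translates.
\end{proof}

\section{Discussion}
\label{sec:discussion}

\subsection{What the Uniqueness Assumption Gives on Its Own}
\citet{c18} call an agent static if its state is desired or it has no safe move. Say that $P$ is \emph{unique at range $r$} if, for the square sensor of range $r$, it is the only set of $N$ agents, up to translation, that has a connected sensing graph and only static agents. This is their standing assumption.

\begin{corollary}
Let $P$ be contiguous and unique at range $r$.
\begin{enumerate}
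\item[(a)] If $r\ge5$, then $P$ can be formed with $\ell=5$ and range $\max\{r+16,38\}$.
\item[(b)] If $r\ge5$ is odd, then $P$ can be formed with $\ell=r$ and range $2r+28$.
\item[(c)] Suppose that $r=1$, and that any $x,y\in P$ with $\|x-y\|\le5$ are joined by a path of touching cells of $P$ within $22$ of $x$. Then $P$ can be formed with $\ell=5$ and range $38$.
\end{enumerate}
\end{corollary}
\begin{proof}
An agent that is not static is exposed and not $r$-desired. So $P$ is $r$-determined for every $\ell\le r$, and Theorem~\ref{thm:main} gives (a) and (b).

For (c), let $\ell=5$, and let $C$ be a configuration whose exposed agents are all $22$-desired. If $C$ had several components, take a closest pair $x,y$ in different ones. Then $\|x-y\|\le5$ and $x$ is exposed, so the hypothesis joins $x$ to $y$ by touching agents, a contradiction. Thus $C$ is contiguous, and all its agents are static at range $1$. Hence $C\cong P$. So $P$ is $22$-determined, and Theorem~\ref{thm:main} applies.
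\end{proof}

In (b), the initial configurations and the connectivity guarantee are exactly those of the original theorem at range $r$. The longer sensor takes the place of all four conditions.

\subsection{The Dependence on the Link Length}
Some restriction on $\ell$ in Theorem~\ref{thm:main} is unavoidable.

\begin{proposition}
For $\ell=1$, the diagonal line $P=\{i\vg:0\le i<N\}$ is $1$-determined, but no controller of range $R$ forms it if $N\ge5R+11$.
\end{proposition}
\begin{proof}
A $1$-desired agent touches agents only in the directions $\pm\vg$, and these are exposed. It follows that $P$ is $1$-determined.

Let $k=R+2$. Take the segment $\{(j,-j):0\le j\le k\}$ and attach arms in the directions $\vg$ and $-\vg$ at both of its ends. Give each of the four arms at least $k$ agents, so that there are $N$ in total. The touching graph is a tree. Its four tips are $R$-desired, so they never move under a controller that forms $P$.

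Every other agent $x$ has two opposite diagonal neighbors, which lie in different components once $x$ is removed. These neighbors are the only pair from those two components at distance at most $2$, and $x$ is the only cell that touches both. So every move of $x$ disconnects the swarm, and this configuration can never change.
\end{proof}

We have not settled $\ell=2,3,4$ or larger even $\ell$. The parity of $\ell$ is used only in Lemmas~\ref{lem:shift} and~\ref{lem:build}.

\subsection{Limits of the Results}
Our theorems do not contain the theorem of \citet{c18} as a special case. Theirs also concerns the eight-neighbor sensor and other layouts, while ours need square sensors of range at least $38$ in Theorem~\ref{thm:main} and at least $15$ in Theorem~\ref{thm:original}. We have not tried to minimize these constants. Our proofs also show only that a route to $P$ always exists. The random behavior may take a very long time to follow it.

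\section{Conclusion and Future Work}
\label{sec:conclusion}
For contiguous patterns and any fixed odd link length of at least five, the sensing range that a reactive swarm needs to form a pattern is, up to an additive constant, the range at which local views determine it. Random safe moves attain this bound, so a more elaborate controller can save only a constant amount of range. When the views in the pattern are distinct, the original behavior converges at every odd range beyond a constant multiple of their radius.

The next questions are whether the additive margin can be made independent of $\ell$, and whether the remaining link lengths behave in the same way. It would also be useful to know which patterns can be formed in polynomial expected time, and what remains true without a common compass.

\begin{thebibliography}{99}
\bibitem[Bose et~al.(2018)]{bose18} K.~Bose, R.~Adhikary, M.~K. Kundu, B.~Sau (2018). Arbitrary pattern formation on infinite grid by asynchronous oblivious robots. arXiv:1811.00834.
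\bibitem[Bose et~al.(2009)]{bdhm09} P.~Bose, V.~Dujmovi\'c, F.~Hurtado, P.~Morin (2009). Connectivity-preserving transformations of binary images. \emph{Computer Vision and Image Understanding} 113.
\bibitem[Cannon et~al.(2016)]{cdrr16} S.~Cannon, J.~J. Daymude, D.~Randall, A.~W. Richa (2016). A Markov chain algorithm for compression in self-organizing particle systems. \emph{PODC 2016}. arXiv:1603.07991.
\bibitem[Coppola et~al.(2018)]{c18} M.~Coppola, J.~Guo, E.~K.~A. Gill, G.~C.~H.~E. de~Croon (2018). Provable emergent pattern formation by a swarm of anonymous, homogeneous, non-communicating, reactive robots with limited relative sensing and no global knowledge or positioning. arXiv:1804.06827.
\bibitem[Coppola et~al.(2019)]{c19} M.~Coppola, J.~Guo, E.~Gill, G.~C.~H.~E. de~Croon (2019). Provable self-organizing pattern formation by a swarm of robots with limited knowledge. \emph{Swarm Intelligence} 13.
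\bibitem[Coppola et~al.(2021)]{c21} M.~Coppola, J.~Guo, E.~Gill, G.~C.~H.~E. de~Croon (2021). A model-based framework for learning transparent swarm behaviors. arXiv:2103.05343.
\bibitem[Ding and Liu(2022)]{dl22} J.~Ding, H.~Liu (2022). Shotgun assembly threshold for lattice labeling model. arXiv:2205.01327.
\bibitem[Dumitrescu and Pach(2006)]{dp06} A.~Dumitrescu, J.~Pach (2006). Pushing squares around. \emph{Graphs and Combinatorics} 22.
\bibitem[Fat\`es et~al.(2021)]{fmt21} N.~Fat\`es, I.~Marcovici, S.~Taati (2021). Self-stabilisation of cellular automata on tilings. arXiv:2101.12682.
\bibitem[Hahn et~al.(2024)]{hhk24} C.~Hahn, J.~Harbig, P.~Kling (2024). Forming large patterns with local robots in the OBLOT model. \emph{SAND 2024}. arXiv:2404.02771.
\bibitem[Mossel and Ross(2015)]{mr15} E.~Mossel, N.~Ross (2015). Shotgun assembly of labeled graphs. arXiv:1504.07682.
\bibitem[Yamauchi and Yamashita(2013)]{yy13} Y.~Yamauchi, M.~Yamashita (2013). Pattern formation by mobile robots with limited visibility. \emph{SIROCCO 2013}.
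\end{thebibliography}

\end{document}
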